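# The cost of ignoring the clock: bounds for load-only restocking in the vehicle routing problem with stochastic demands and time windows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Without time windows, a vehicle on a planned route can restock optimally by comparing its load with one number per customer. With soft time windows, Zhang, Lam and Chen showed that a threshold is still optimal, but their threshold depends on the departure time. This paper bounds the loss from dropping that dependence in their three models, even when the routes are planned anew.

In the cost model, the loss can be a factor $\Omega(\Lambda/\log\Lambda)$, where $\Lambda$ is the sum of the tardiness penalty coefficients. A risk-sensitive recursion shows that this is tight up to a factor $\log\log\Lambda$ on routes whose latest deadline is at most a constant times the optimal cost. In the on-time delivery model, there are instances with exponentially varying distances in which one vehicle serves all $n$ customers on time with probability at least $5/6$. A vehicle that ignores the clock serves at most $14n^{6/7}$ of them on time in expectation. In the service-level model, the worst-case ratio of fleet sizes is exactly $\lceil n/2\rceil$, attained with required probabilities close to one. All lower bounds use identically distributed demands.

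## 1. Introduction

In the vehicle routing problem with stochastic demands, routes are planned before the demands are known. A vehicle that runs short at a customer must make a round trip to the depot. Preventive restocking reduces this risk by allowing a reload between two customers. When only travel cost matters, the best rule is to reload whenever the load is at most a threshold attached to the current customer (Yang et al. 2000).

Zhang et al. (2016) studied the problem with time windows (VRPSD-TW) through three models. **RM** minimizes expected cost, including penalties. **PM** maximizes the expected number of on-time deliveries. **RMPC** first minimizes the fleet, subject to an on-time probability for every customer. For **RM** and **PM** they proved that there is an optimal threshold for each customer *and each departure time*.

The natural strengthening would remove the departure time. The policy would then consist of $n$ numbers instead of $n$ functions of time. Even an approximate version would justify carrying the classical restocking rules over to problems with time windows. This paper examines how far such a strengthening can go, and makes two contributions.

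Firstly, no constant-factor version holds in any of the three models (Theorems 1, 3 and 4). The lower bounds cover every route and every rule based on the load, whether or not it is a threshold rule. The better policy in each example has a single switching time per customer. For **RMPC** the worst case is found exactly.

Secondly, the lower bound for **RM** is nearly matched when deadlines are at most a constant times the optimal cost (Theorem 2). The tool is a recursion with no time variable. Whenever some policy meets all deadlines with very high probability, this recursion yields load thresholds under which tardiness has an exponential tail (Lemma 5).

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 states the results, and Section 5 works through three customers. Section 6 concludes. All proofs are in Appendix A.

## 2. Literature review

Optimal restocking on a fixed route goes back to Yee and Golden (1980) and Yang et al. (2000). Salavati-Khoshghalb et al. (2019) studied thresholds set by fixed rules. De La Vega et al. (2023) used a fixed rule together with time windows, although they treat missed windows differently from the model used here. Goodson et al. (2016) considered restocking under a limit on route duration.

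The existing worst-case results concern travel cost without time windows, where the clock is irrelevant. Bertazzi and Secomandi (2020) bounded the benefit of preventive restocking. Gupta et al. (2012) compared planned routes with fully adaptive routing, and Zhao and Xiao (2026) obtained the tight factor 2 for that comparison with split deliveries. With time windows, Zhang et al. (2016) made a numerical comparison with the detour-to-depot policy, which is the load threshold zero. They reported improvements of up to about 35% and a fleet reduction from three vehicles to two. I know of no earlier bound for the *best* policy that ignores the clock.

In general Markov decision processes, it is known that a policy for staying within a budget may need to track the accumulated cost; see Haase and Kiefer (2015). That observation does not settle the present question. A planner can reorder or postpone troublesome customers, and the load itself carries information about the elapsed time.

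Two ideas below are borrowed. Exponential utility removes the accumulated cost from the state (Howard and Matheson 1972), and Jaillet et al. (2016) applied it to routing with deadlines. Waiting for a window to open destroys this property, and Lemma 4 supplies the repair. Geometrically shrinking distances, which make one delay affect all later customers, are familiar from lower bounds for stochastic orienteering (Bansal and Nagarajan 2015).

## 3. Model formulation

The setting is that of Zhang et al. (2016). Vertex 0 is the depot, and there are $n$ customers. The notation is as follows:

- $t_{ij}$: travel time and cost, symmetric and satisfying the triangle inequality
- $Q$: vehicle capacity
- $D_j$: independent integer demands, with $1\le D_j<Q$
- $[a_j,b_j]$: time window, with $0\le a_j\le b_j$
- $W_j$: waiting time at customer $j$
- $S_j$: time at which customer $j$ is fully served
- $\lambda_{1j}\in[0,1]$ and $\lambda_{2j}\ge0$: waiting and tardiness coefficients
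- $\Lambda=\sum_j\lambda_{2j}$

A vehicle leaves the depot full at time 0 and follows its planned route. At customer $j$ it waits until $a_j$ if necessary and then learns $D_j$. If $D_j$ exceeds its load $q$, a *failure* occurs. Service then ends after a round trip of length $2t_{0j}$, with load $q+Q-D_j$. Between customers the vehicle either travels directly or *restocks* to $Q$ through the depot. Customer $j$ is on time if $S_j\le b_j$.

With a given fleet, **RM** minimizes

$$\mathrm E\Big[\text{travel time}+\sum_j\lambda_{1j}W_j+\sum_j\lambda_{2j}(S_j-b_j)^+\Big],\tag{1}$$

and **PM** maximizes $\sum_j\mathrm P(S_j\le b_j)$. The primary objective of **RMPC** is the smallest fleet for which $\mathrm P(S_j\le b_j)\ge\alpha_j$ for all $j$.

A general *policy* may base each restocking decision on the whole history. Three special classes are used.

- A *load-only* policy specifies, for each customer, an arbitrary set of loads at which to restock after serving that customer.
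- A *load threshold* policy is a load-only policy whose sets have the form $\{q\le h_j\}$. The value $h_j=-1$ means never restocking there.
- A *two-band* policy uses, at each customer, one threshold up to a fixed departure time and another afterwards.

Two-band policies belong to the class of Zhang et al. The lower bounds below also hold for random mixtures of load-only policies on given routes, by conditioning on the random choice.

## 4. Load-only restocking policies

### 4.1 Load-only policies for RM

Given $\Lambda\ge2$, let $k=\lceil20\ln(3\Lambda)\rceil$. Consider one vehicle with $Q=4$, demands uniform on $\{2,3\}$, and any waiting coefficients in $[0,1]$.

There are $k$ *pairs* of customers, each customer at distance 2 from the depot. Two of these customers are at distance 1 if they form a pair, and at distance 4 otherwise. Both members of pair $s$ have window $[8s-7,\,8k-3]$ and tardiness coefficient $\Lambda/(4k)$.

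One further *remote* customer is at distance $k$ from the depot and $k+2$ from the other customers. It has window $[9k-1,\,9k-1]$ and tardiness coefficient $\Lambda/2$. These distances form a tree metric.

Restocking after every customer leaves the vehicle one time unit behind. Skipping a restock inside a pair may gain three units or lose one. A vehicle that knows the time can take this risk until it has caught up, and then stop.

**Lemma 1** In this instance, some route with a two-band policy has expected cost at most $10k$.

**Lemma 2** On any route that ends with the remote customer, and under any load-only policy, the last paired customer is finished at time $8k-2$ or later with probability at least $1/4$.

**Theorem 1** In this instance, every route with every load-only policy has expected cost at least $\Lambda/8$. The optimal cost of **RM** therefore rises by a factor of at least $\Lambda/(80k)=\Omega(\Lambda/\log\Lambda)$ when policies must be load-only.

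The large coefficients serve only to make reordering unprofitable. On a prescribed route, the ratio can be $\Omega(n/\log n)$ with $\lambda_{2j}=2$ for every customer, as shown after the proof.

For the upper bound, fix any instance and a route $(0,1,\dots,n,0)$. Its schedule without depot trips is

$$\bar S_0=0,\qquad \bar S_j=\max\{\bar S_{j-1}+t_{j-1,j},\,a_j\}.$$

Let $w_j=\bar S_j-\bar S_{j-1}-t_{j-1,j}$ be the waiting time in this schedule, and let $\Omega_j=w_1+\dots+w_j$. The extra times for a restock before $j$ and for a failure at $j$ are

$$R_j=t_{j-1,0}+t_{0j}-t_{j-1,j},\qquad F_j=2t_{0j}.$$

The triangle inequality gives $0\le R_j\le\min\{F_{j-1},F_j\}$, where $F_0=0$. The *delay* $y_j=S_j-\bar S_j$ satisfies

$$y_0=0,\qquad y_j=(y_{j-1}+\rho_j-w_j)^++\varphi_j.\tag{2}$$

Here $\rho_j$ is $R_j$ after a restock and 0 otherwise, and $\varphi_j$ is $F_j$ after a failure and 0 otherwise. At most one of them is positive, because $D_j<Q$.

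Choose $\theta>0$ and delay allowances $\sigma_1,\dots,\sigma_n\ge0$, and put $\sigma_0=0$. For $q=0,\dots,Q$, start from $G_n(q)=e^{-\theta\sigma_n}$ and compute, for $j=n,\dots,1$,

$$U_j(q)=\sum_{r\le q}\mathrm P(D_j=r)\,G_j(q-r)+e^{\theta F_j}\sum_{r>q}\mathrm P(D_j=r)\,G_j(q+Q-r),\tag{3}$$

$$V_j(q)=e^{-\theta w_j}U_j(q)+(1-e^{-\theta w_j})\,(U_j(q)-1)^+,\tag{4}$$

$$G_{j-1}(q)=\max\big\{e^{-\theta\sigma_{j-1}},\ \min\{V_j(q),\,e^{\theta R_j}V_j(Q)\}\big\}.\tag{5}$$

Let $\pi_\theta$ be the policy that restocks before $j$ exactly when $V_j(q)>e^{\theta R_j}V_j(Q)$. Computing it takes $O(nQ^2)$ operations on real numbers, however long the windows are.

**Lemma 3** The functions $G_j$, $U_j$ and $V_j$ are non-increasing in $q$, and $G_j(0)\le e^{\theta F_j}G_j(Q)$. In particular, $\pi_\theta$ is a load threshold policy.

**Lemma 4** Let $x\ge0$, $A=V_j(q)e^{\theta x}$ and $B=U_j(q)e^{\theta(x-w_j)^+}$. Then

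$$B\le A+\theta w_j\qquad\text{and}\qquad (A-1)^+\le e^{\theta w_j}(B-1)^+.$$

**Lemma 5** Suppose that $\Omega_n$, all $F_j$ and all $\sigma_j$ are at most $H$. Suppose also that some policy achieves $y_j\le\sigma_j$ for all $j$ simultaneously with probability at least $1-\delta$, where $\delta\le\frac14e^{-4\theta H}$. Then, under $\pi_\theta$,

$$\mathrm E\,e^{\theta(y_j-\sigma_j)}\le2+\theta H\qquad\text{for every }j.$$

**Theorem 2** Let $C^*$ be the minimum expected cost of a route over all policies, and let $T=\max\{C^*,b_1,\dots,b_n\}$.

(a) Some load threshold policy has expected cost at most $(\Lambda+2)C^*$.

(b) If $\Lambda\ge e^{24}$, some load threshold policy has expected cost $O(T\Lambda\log\log\Lambda/\log\Lambda)$, with an absolute implied constant.

In the instance of Theorem 1, every route costs at least $2k$ and every deadline is below $10k$. Consider, then, one-vehicle instances whose deadlines are at most five times the optimal cost. Their worst-case loss lies between $\Omega(\Lambda/\log\Lambda)$ and $O(\Lambda\log\log\Lambda/\log\Lambda)$. Without the restriction on deadlines, part (a) shows that Theorem 1 is tight up to a factor $O(\log\Lambda)$.

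### 4.2 Load-only policies for PM

In **PM**, moving a customer to the end of the route forfeits at most one delivery. A lower bound must therefore survive the removal of most customers. In the following construction, *any three* customers of a group cause trouble.

Let $N\ge3$, $Q=6N$ and $0<p<1$. A demand equals 1 with probability $1-p$. Otherwise it is *large*, and is uniform on $\{3N+1,\dots,5N\}$. All customers lie on a half-line that starts at the depot.

Put $r_i=2N+1-i$ for $i=1,\dots,N$. In a *group* with start $o$ and scale $\gamma$, customer $i$ is at distance $\gamma r_i$ and has window

$$\big[\,o+\gamma(8N+1-3r_i),\ \ o+\gamma(8N-r_i)\,\big].\tag{6}$$

The *end* of the group is $o'=o+8N\gamma$. Call $S_j+t_{j0}$ the *return time* of customer $j$. By the triangle inequality, return times never decrease along a route. A member of the group is on time exactly when its return time is at most $o'$.

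The windows leave room for one preventive restock, but not for two, and not for a failure. The clock shows whether that restock has been used. The spread of the large demands prevents the load from showing it reliably.

**Lemma 6** Suppose that a full vehicle leaves the depot by time $o$ and visits the group in the order $1,\dots,N$. There is a two-band policy that serves the whole group on time whenever at most two of its demands are large.

**Lemma 7** Suppose that three members of a group are consecutive on a route, in any order, and that the policy is load-only. Given any history up to the arrival at the first of them, the return time of the third is at least $o'+\gamma$ with probability at least $p^2/4$.

Now take $p=N^{-3}$ and $L=N^6$ groups, so that $n=N^7$. Group $s$ has scale $\gamma_s=(8N+1)^{L-s}$. The first group starts at time 0, and each later group starts at the end of the previous one. The distances vary exponentially but have polynomially many digits.

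**Theorem 3** In this instance, one vehicle with a two-band policy serves all $n$ customers on time with probability at least $5/6$. On any route through any subset of the customers, any load-only policy makes at most $14n^{6/7}$ on-time deliveries in expectation. The loss in **PM** with one vehicle is therefore a factor $\Omega(n^{1/7})$.

### 4.3 Load-only policies for RMPC

Theorem 3 already applies to a fixed service level. If $\alpha_j=\alpha\le5/6$ for all $j$, then one vehicle suffices with the clock, while load-only policies need at least $\alpha n^{1/7}/14$ vehicles. When the service levels are unrestricted, the worst case can be determined exactly.

**Lemma 8** Let $i$ directly precede $j$ on a route operated under any policy. The route $(0,i,j,0)$ has a load threshold policy that gives both customers at least their original on-time probabilities.

**Theorem 4** (a) If an instance of **RMPC** is feasible with $m$ vehicles under arbitrary policies, it is feasible with at most $m\lceil n/2\rceil$ vehicles under load threshold policies.

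(b) For every $n\ge3$, take a single group with $N=n$, $o=0$, $\gamma=1$, $p=n^{-4}$ and $\alpha_j=1-p^2/5$. One vehicle with a two-band policy is feasible, but load-only policies need $\lceil n/2\rceil$ vehicles.

The one-vehicle route in (b) is also accepted by the procedure of Zhang et al. (2016, Section 4.3), which tries the **RM**-optimal policy and then the **PM**-optimal policy.

## 5. Illustrative example

The effect is visible with three customers and the values $Q=15$ and $\alpha_j=0.8$ used by Zhang et al. The customers in Table 1 lie on one road leading from the depot, and the vehicle leaves at 8:00. Each demand is 1 with probability $1/2$. It takes each of the large values 8, 9, 10 and 11 with probability $1/8$.

**Table 1** A three-customer instance

| Customer | Minutes from depot | Time window |
|---|---|---|
| $C_1$ | 60 | 9:10–11:00 |
| $C_2$ | 50 | 9:40–11:10 |
| $C_3$ | 40 | 10:10–11:20 |

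Visit the customers in this order, with threshold 7 at $C_1$. At $C_2$, use threshold 7 when leaving at 9:40, and do not restock when leaving at 11:00. Then $C_1$ and $C_2$ are always on time. Customer $C_3$ is late only if all three demands are large, so it is on time with probability $7/8$. One vehicle suffices.

Now take any order and any load-only policy. One failure or two restocks make the third customer late. Let $x$ be the number of loads in $\{4,5,6,7\}$ at which the policy restocks after the second customer. Given the first demand, the probability that the third customer is late is at least:

- $x/8+(4-x)/16=(4+x)/16$, if the vehicle restocks after the first customer;
- $1/2$, if it continues directly after a large demand;
- $(3-x)/16$, if it continues directly after a unit demand, because a large second demand then leaves a load in $\{3,4,5,6\}$.

The overall probability is therefore at least $\frac12\cdot\frac{4+x}{16}+\frac12\cdot\frac{3-x}{16}=\frac7{32}>0.2$. A second vehicle is required.

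## 6. Conclusions

The departure time cannot be removed from the restocking thresholds of Zhang et al. at a constant-factor loss. This holds in all three models, with identically distributed demands and freely chosen routes. The worst-case loss has been determined exactly for **RMPC**. For one-vehicle **RM** it has been determined up to a factor $\log\log\Lambda$ when deadlines are at most five times the optimal cost.

These are worst-case statements, and they do not predict the loss on typical instances. Three questions remain open: whether the factor $\log\log\Lambda$ can be removed, whether the exponent $1/7$ for **PM** is the largest possible, and how well two-band policies perform in general.

## Appendix A. Proofs

**Proof of Lemma 1.** Visit pairs $1,\dots,k$ and then the remote customer. Restock after each pair, which takes no extra time. Write the departure time from the first member of pair $s$ as $8s-7+e_s$, so that $e_1=1$. The load at that moment is 1 or 2. Use threshold 2 if $e_s=0$, and threshold 1 otherwise.

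The second member is finished 4 time units later after a restock, 1 unit later after a direct move without failure, and 5 units later after a failure. Hence $e_s=0$ implies $e_{s+1}=0$. If $e_s>0$, then $e_{s+1}$ equals $e_s$, $(e_s-3)^+$ or $e_s+1$, with probabilities $\frac12$, $\frac14$ and $\frac14$. The same recursion gives $e_{k+1}$, defined as the tardiness of the last paired customer.

Let $\psi(0)=0$ and $\psi(e)=(3/2)^e$ for integers $e\ge1$. Then $e\le\psi(e)$, and

$$\mathrm E\,\psi(e_{s+1})\le\Big(\frac12+\frac14\cdot\frac8{27}+\frac14\cdot\frac32\Big)\mathrm E\,\psi(e_s)\le\frac{19}{20}\,\mathrm E\,\psi(e_s).$$

Thus $\mathrm E\,e_{k+1}\le\frac32\exp(-k/20)\le1/(2\Lambda)$. Every customer has tardiness at most $e_{k+1}$, and the vehicle returns at time $10k-1+e_{k+1}$. Since $\lambda_{1j}\le1$, the expected cost is at most $10k-1+(1+\Lambda)/(2\Lambda)\le10k$. ∎

**Proof of Lemma 2.** Number the paired customers $1,\dots,2k$ in route order, and put $S_0=-2$ for this proof. Divide them into *blocks*, the maximal runs of consecutive customers from one pair. A block *fails* if a failure occurs in it. It is *fast* if it has two customers, a direct move between them and no failure. Over a block that neither fails nor is fast, the completion time increases by at least 4 per customer.

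A failing block that ends at position $i$ has $S_i\ge4i-2$. To see this, note that the first $i$ positions include a member of a pair numbered at least $\lceil i/2\rceil$. Service in the block therefore starts no earlier than $8\lceil i/2\rceil-7$. There are three cases.

- If the block has two customers, it takes at least 5 time units, so $S_i\ge4i-2$.
- If it has one customer and $i$ is odd, then $S_i\ge(4i-3)+4$.
- If it has one customer and $i$ is even, the same count gives $S_{i-1}\ge4i-7$, and $S_i\ge S_{i-1}+8$.

Consequently $S_{2k}\ge8k-2$ if no block is fast, or if some failing block has no fast block after it. It remains to show that this event has probability at least $1/4$.

A fast block requires arrival with load 4, two demands equal to 2, and a direct move at load 2. Call a two-customer block *risky* if the policy prescribes a direct move at load 2 after its first customer. The policy is load-only, so the set of risky blocks is fixed in advance. If this set is empty, no block is fast.

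Otherwise, condition on the history up to the arrival at the last risky block, and let $q$ be the arrival load.

- If $q=4$, the demands 2 and 3, in that order, make the block fail. This has probability $1/4$.
- If $q\le2$, a first demand of 3 makes it fail. This has probability $1/2$.
- If $q=3$, the block cannot be fast. The previous block failed, because service without a failure leaves at most 2 units.

No later block can be fast, which proves the lemma. ∎

**Proof of Theorem 1.** If the remote customer is not last, some paired customer is finished at time $10k+1$ or later. Its penalty is at least $2k\cdot\Lambda/(4k)=\Lambda/2$. If the remote customer is last, Lemma 2 shows that it is reached at time $9k$ or later with probability at least $1/4$. Its expected penalty is then at least $\Lambda/8$. Lemma 1 gives the ratio. ∎

For the statement about a prescribed route, take $n$ large and $\Lambda=2n$. Replace the remote customer by $n-2k$ customers at the location of the depot, with window $[8k-1,8k-1]$, and visit them last. Give every customer tardiness coefficient 2. The proof of Lemma 1 still gives cost at most $10k$. The proof of Lemma 2 gives cost at least $(n-2k)/2$ for load-only policies.

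**Proof of Lemma 3.** Use backward induction, starting from the constant function $G_n$. Suppose that both assertions hold for $G_j$. For a fixed demand $r$, the corresponding term of Eq. (3) is non-increasing on $q<r$ and on $q\ge r$. It also does not increase from $q=r-1$ to $q=r$, since

$$e^{\theta F_j}G_j(Q-1)\ge e^{\theta F_j}G_j(Q)\ge G_j(0).$$

Hence $U_j$ is non-increasing, and so are $V_j$ and $G_{j-1}$. Eq. (5) gives $G_{j-1}(0)\le e^{\theta R_j}G_{j-1}(Q)$, and $R_j\le F_{j-1}$. ∎

**Proof of Lemma 4.** Write $U=U_j(q)$, $\kappa=e^{-\theta w_j}$, $u=e^{\theta x}\ge1$ and $v=\max\{\kappa u,1\}$. Then $B=Uv$. Since $v\le\kappa u+1-\kappa$ and $U\le1+(U-1)^+u$,

$$B\le\kappa uU+(1-\kappa)\big(1+(U-1)^+u\big)=A+1-\kappa\le A+\theta w_j.$$

For the second inequality, $(U-1)^+\kappa u\le(U-1)^+v\le(B-1)^+$. Therefore

$$A=\kappa uU+(\kappa^{-1}-1)(U-1)^+\kappa u\le B+(\kappa^{-1}-1)(B-1)^+.$$

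Subtracting 1 gives $A-1\le\kappa^{-1}(B-1)^+$. ∎

**Proof of Lemma 5.** Let $q_j$ be the load after customer $j$, with $q_0=Q$, and put $Z_j=G_j(q_j)e^{\theta y_j}$.

Condition on the history through customer $j-1$ and on the next decision. Let $q$ be the resulting arrival load at $j$, and let $x=y_{j-1}+\rho_j$. Define $A$ and $B$ as in Lemma 4. By Eqs. (2) and (3), $B$ is the conditional expectation of $Z_j$. By Eq. (5),

$$Z_{j-1}=\max\big\{e^{\theta(y_{j-1}-\sigma_{j-1})},\ \min A\big\},\tag{7}$$

where the minimum is over the two possible decisions.

The policy $\pi_\theta$ attains this minimum. The first inequality of Lemma 4 thus gives $\mathrm EZ_j\le\mathrm EZ_{j-1}+\theta w_j$ under $\pi_\theta$, and so

$$\mathrm E\,e^{\theta(y_j-\sigma_j)}\le\mathrm EZ_j\le G_0(Q)+\theta H.$$

It remains to prove that $G_0(Q)\le2$. From here on, expectations refer to the policy in the hypothesis. Let $\tau$ be the first $j$ with $y_j>\sigma_j$, or $\infty$ if there is none. Put

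$$M=\max_{j,q}G_j(q),\qquad m_j=\mathrm E\big[(Z_j-1)^+;\ \tau>j\big].$$

On the event $\{\tau>j-1\}$, Eq. (7) gives $(Z_{j-1}-1)^+\le(A-1)^+$ for whichever decision is taken. The second inequality of Lemma 4 and Jensen's inequality yield

$$m_{j-1}\le e^{\theta w_j}\big(m_j+\mathrm E[Z_j;\ \tau=j]\big).$$

Also $m_n=0$. If $\tau\le n$, then $y_\tau\le\sigma_{\tau-1}+F_\tau\le2H$, so $Z_\tau\le Me^{2\theta H}$. Iterating gives, for all $j$,

$$m_j\le\delta Me^{3\theta H}\le\tfrac14Me^{-\theta H}.$$

On the other hand, $Z_j\ge G_j(Q)$ by Lemma 3, and $\mathrm P(\tau>j)\ge\frac12$. Hence

$$G_j(Q)\le1+\tfrac12Me^{-\theta H}\qquad\text{for all }j.\tag{8}$$

Choose an index $j$ at which $M$ is attained. Lemma 3 gives $Me^{-\theta H}\le G_j(Q)$, so Eq. (8) implies $Me^{-\theta H}\le2$. Substituting this into Eq. (8) gives $G_0(Q)\le2$. ∎

**Proof of Theorem 2.** One published result is used (Yang et al. 2000). On a fixed route, a single load threshold policy minimizes the expected remaining travel time from every position and load, and this minimum is non-increasing in the load. Call it the *travel policy*.

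Let $X=\sum_j(\rho_j+\varphi_j)$ and $s_j=(b_j-\bar S_j)^+$. The tardiness of customer $j$ is $(\bar S_j-b_j)^++(y_j-s_j)^+$, and $y_j\le X$.

The quantity $z_j=y_j+\Omega_j$ is the total time spent on waiting and extra travel through customer $j$. It is therefore non-decreasing in $j$. Moreover $W_j\le w_j$, and $z_n\ge\Omega_n$ gives $\sum_j(w_j-W_j)\le X$.

Let $C_0$ be the value of Eq. (1) for the schedule $\bar S$, and let $Y=\sum_j\lambda_{2j}(y_j-s_j)^+$. As $\lambda_{1j}\le1$, every policy satisfies

$$C_0+\mathrm EY\ \le\ \text{expected cost}\ \le\ C_0+\mathrm EX+\mathrm EY.\tag{9}$$

Under an optimal policy, each of $C_0$, $\mathrm EX$ and $\mathrm EY$ is at most $C^*$. The travel policy thus has $\mathrm EX\le C^*$ and $\mathrm EY\le\Lambda C^*$, which proves (a).

For (b), assume $T>0$, since otherwise (a) suffices. Put $K=\lfloor(\ln\Lambda)/12\rfloor\ge2$ and $g=T/K$. Call customer $j$ *reliable* if the optimal policy has

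$$\mathrm P(y_j>s_j+g)\le\Lambda^{-1/2}.$$

Since that policy has $\mathrm EY\le T$, the tardiness coefficients of the unreliable customers sum to at most $K\sqrt\Lambda$. Let $J$ be the last reliable customer, with $J=0$ if there is none.

The allowances are chosen next. Note that $\Omega_j\le\max_ia_i\le T$. If $s_j>0$, then $s_j+\Omega_j\le b_j$, because $\Omega_j\le\bar S_j$. So $s_j+\Omega_j\in[0,T]$ in all cases. For $j\le J$ define

$$c_j=\begin{cases}g\lceil(s_j+\Omega_j)/g\rceil+g,&j\text{ reliable},\\ T+g,&\text{otherwise},\end{cases}\qquad \sigma_j=c_j-\Omega_j\in[0,2T].$$

Reliable customers satisfy $s_j+g\le\sigma_j\le s_j+2g$, and their $c_j$ take at most $K+1$ values.

The condition $y_j\le\sigma_j$ means $z_j\le c_j$. Since $z_j$ is non-decreasing, it holds for all $j\le J$ once it holds for the last reliable customer with each value of $c_j$. The optimal policy therefore violates it with probability at most

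$$(K+1)\Lambda^{-1/2}\le(K+1)e^{-6K}\le\tfrac14e^{-4K}.$$

Each $F_j$ is at most the route length, and hence at most $T$. Lemma 5 thus applies to customers $1,\dots,J$ with $H=2T$ and $\theta=K/H=1/(2g)$. Use $\pi_\theta$ up to customer $J$ and the travel policy afterwards. This is a load threshold policy. By Jensen's inequality, for $j\le J$,

$$\mathrm E(y_j-\sigma_j)^+\le\theta^{-1}\ln\big(1+\mathrm E\,e^{\theta(y_j-\sigma_j)}\big)\le2g\ln(K+3).$$

The expected extra travel through $J$ is at most $\mathrm Ez_J\le2T+2g\ln(K+3)\le4T$. After $J$, the travel policy has expected extra travel at most $C^*$ from a full load, by its optimality and monotonicity. From any other load it needs at most $T$ more, since an immediate restock is available. Hence $\mathrm EX\le6T$.

In Eq. (9), bound $(y_j-s_j)^+$ by $X$ for unreliable customers and by $2g+(y_j-\sigma_j)^+$ for reliable ones. The expected cost is at most

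$$7T+6TK\sqrt\Lambda+2T\Lambda\,\frac{1+\ln(K+3)}{K}=O\Big(T\Lambda\,\frac{\log\log\Lambda}{\log\Lambda}\Big).\qquad∎$$

**Proof of Lemma 6.** Rescale so that $o=0$ and $\gamma=1$. After customer $i<N$, use threshold $3N-1$ if the departure time is $a_i$. Do not restock if it is later.

The vehicle reaches customer 1 before $a_1=2N+1$. Consecutive customers are one unit apart, and their windows open three units apart. Before the first large demand, the load exceeds $5N$. Each customer up to and including the first with a large demand is therefore finished when its window opens, without failure.

Suppose that this demand occurs at $i<N$. The vehicle then restocks and reaches customer $i+1$ at time

$$a_i+r_i+r_{i+1}=8N-1-r_{i+1}=b_{i+1}-1.$$

A full load covers one further large demand and all remaining unit demands. Each later customer $j$ is thus finished at time $b_j-1>a_j$, with no further restock. ∎

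**Proof of Lemma 7.** Rescale as before, and call the three customers $i,j,l$ in route order. By Eq. (6), a failure at any of them gives a return time of at least $8N+1$. Restocking after both $i$ and $j$ gives $l$ a return time of at least

$$a_i+r_i+2r_j+2r_l=8N+1+2(r_j+r_l-r_i)>8N+1.$$

It suffices to show that a failure or two restocks occur with probability at least $p^2/4$.

A large demand served without failure leaves at most $3N-1$ units, which is too little for another large demand. Let $I$ be the set of loads in $\{N,\dots,3N-1\}$ at which the policy restocks after $j$.

Suppose first that $|I|\ge N/2$. Condition on $D_i$ being large, which has probability $p$. If a failure occurs at $i$, nothing more is needed. If the vehicle continues directly without a failure, it fails at $j$ with probability at least $p$. If it restocks, a large $D_j$ leaves a load uniform on $\{N,\dots,3N-1\}$. A second restock then has probability at least $p/4$.

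Suppose now that $|I|<N/2$, and let $q$ be any arrival load at $j$. As $d$ ranges over the large values, the $2N$ numbers $q-d$ are distinct and at most $3N-1$. Fewer than $3N/2$ of them lie in $\{0,\dots,N-1\}\cup I$. Each of the others either is negative, which means a failure at $j$, or is a load at which the vehicle continues directly. In the latter case a large $D_l$ causes a failure. So a failure has probability at least $(p/4)\,p$. ∎

**Proof of Theorem 3.** Visit the groups in order, apply Lemma 6 within each, and restock between groups. If a group is served on time, the vehicle is back at the depot by the start of the next. All customers are therefore on time unless some group has three large demands. This has probability at most $L\binom N3p^3\le1/6$.

For the second assertion, let $o_s$ and $o_s'$ be the start and end of group $s$. Then

$$o_L'-o_s'=8N\sum_{u>s}\gamma_u=\gamma_s-1.$$

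Once a return time reaches $o_s'+\gamma_s$, that customer and all later customers on the route are late.

Take any route. Suppose that a customer $j$ of group $s$ directly follows a customer $i$ of a later group $u$. Eq. (6) gives $S_i\ge o_u+t_{0i}$. The return time of $j$ is then at least $o_u+2t_{0j}\ge o_s'+\gamma_s$. Hence all on-time customers lie in the longest initial part of the route along which group numbers do not decrease.

In this part, the members of each group are consecutive. Divide them into consecutive triples, with at most two customers left over in each group. By Lemma 7, applied successively, the $v$-th triple on the route contains an on-time customer with probability at most $(1-p^2/4)^{v-1}$. The expected number of on-time deliveries is at most

$$2L+3\sum_{v\ge1}(1-p^2/4)^{v-1}=2L+\frac{12}{p^2}=14N^6.\qquad∎$$

**Proof of Lemma 8.** On the new route, customer $i$ is finished at time $d=\max\{t_{0i},a_i\}$. On the original route, its service cannot even start earlier. This settles customer $i$.

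If $d+t_{i0}+t_{0j}\le b_j$, always restock after $i$. Then $j$ is always on time.

Otherwise, never restock. On the original route, $j$ can be on time only if there is no depot visit between the start of service at $i$ and the end of service at $j$. This requires $D_i+D_j\le Q$ and $d+t_{ij}\le b_j$. Under these conditions, $j$ is on time on the new route as well. ∎

**Proof of Theorem 4.** For (a), cut each route into consecutive pairs and at most one single customer. Apply Lemma 8 to the pairs. A customer served alone is finished at the earliest possible time. Each original route yields at most $\lceil n/2\rceil$ new routes.

For (b), the policy of Lemma 6 has an expected number of late customers of at most $n\binom n3p^3\le p^2/6$. A **PM**-optimal policy on the same route does at least as well. Under either policy, each customer is late with probability at most $p^2/6<p^2/5$, so one vehicle is feasible.

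Under a load-only policy, Lemma 7 makes the third customer of any route late with probability at least $p^2/4>p^2/5$. Every feasible route thus has at most two customers. ∎
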